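# CRITERION FOR CONSISTENT ESTIMATION OF LIGHT-TAILED ERROR DISTRIBUTION IN LINEAR REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the designs under which the distribution of i.i.d. centered errors in a linear model can be estimated. Let $M$ be the residual projection matrix. An estimator that is consistent for all error laws with an exponential moment exists if and only if $\sum_{i,j}M_{ij}^k\to\infty$ for every $k\ge2$. For such errors, with $n$ observations and $p$ parameters, estimation is possible for all fixed designs exactly when $n-2p\to\infty$, and for all i.i.d. designs exactly when $n-p=n^{1-o(1)}$. If $p/n$ stays away from zero and $n-2p\to\infty$, then, under fixed bounds on the density and an exponential moment, the minimax uniform error for the worst design has order $1/\log\log(n-2p)$.

*Mathematics Subject Classification.* Primary 62G05; Secondary 62G20, 62J05.

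*Key words and phrases.* error distribution, residuals, many parameters, cumulants, minimax rate.

## 1. Introduction

An error distribution function (d.f.) is usually estimated by fitting the regression function and treating the residuals as errors. The theory of this method needs an accurate fit. For instance, Niu [15] studies laws of the iterated logarithm for a kernel d.f. estimator under the assumption that the fit converges uniformly at a prescribed rate. This raises the question of what is really needed to recover the error law, and whether the regression function must be estimable at all. We give a necessary and sufficient condition for light-tailed errors, when the regression function ranges over a known linear space. The dimension and the design are arbitrary.

For the regression coefficients, minimal design conditions are classical; see Drygas [6] and Lai, Robbins and Wei [12]. For the error law, Bickel and Freedman [4] proved consistency of the residual empirical d.f. when $p/n\to0$. Its finer behavior is treated by Portnoy [16] and Mammen [13], and in nonparametric regression by Akritas and Van Keilegom [1]. When $p/n$ does not vanish, the results known to us concern special designs. El Karoui and Purdom [7] deconvolve prediction errors under a Gaussian design, while Kotlarski [11] and Hall and Yao [10] use replicated observations.

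Closest to our method are the estimators of skewness and kurtosis of Anscombe [2], Pukelsheim [17] and McCullagh and Pregibon [14], in which sums of third and fourth powers of the entries of $M$ appear. Székely and Rao [18] study identifiability from the exact law of finitely many linear forms.

We show that the sum of the $k$th powers of the entries of $M$ is the effective sample size for the $k$th cumulant, for every $k$ and every design. The upper bound holds even if some lower cumulants cannot be estimated. The criterion and the thresholds on $p$ are derived from this fact.

## 2. Model and estimators

We observe $Y_i=m(X_i)+\epsilon_i$, $1\le i\le n$. The errors are i.i.d. with mean zero and unknown d.f. $G$. The design is fixed unless stated otherwise, and $m$ lies in a known linear space of functions, which may depend on $n$. In vector form,

$$Y=\mu+\epsilon,\qquad \mu\in V_n, \tag{2.1}$$

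where $V_n\subset\mathbb R^n$ is a subspace of dimension $p=p_n$. Let $M$ be the orthogonal projection onto $V_n^\perp$, and let $\hat\epsilon=MY=M\epsilon$ be the residual vector. Put

$$s_{ik}=\sum_{j=1}^nM_{ij}^k,\qquad S_k=S_{n,k}=\sum_{i,j=1}^nM_{ij}^k, \tag{2.2}$$

where $M_{ij}^k$ is the $k$th power of the entry $M_{ij}$. By the Schur product theorem, $S_k\ge0$. Also $S_2=n-p$.

If $\kappa_k$ is the $k$th cumulant of $G$, then that of $\hat\epsilon_i$ is $\kappa_ks_{ik}$. We define $\hat\kappa_2,\hat\kappa_3,\ldots$ successively, by requiring the coefficient of $z^k$, $k\ge2$, to vanish in the formal series

$$\sum_{i=1}^n\exp\Big\{z\hat\epsilon_i-\sum_{j\ge2}\hat\kappa_js_{ij}\frac{z^j}{j!}\Big\}. \tag{2.3}$$

That coefficient is $-S_k\hat\kappa_k/k!$ plus a polynomial in the residuals and the earlier $\hat\kappa_j$. If $S_k=0$, we set $\hat\kappa_k=0$. Thus

$$\hat\kappa_2=\frac{\sum_i\hat\epsilon_i^2}{n-p},\qquad \hat\kappa_3=\frac{\sum_i(\hat\epsilon_i^3-3\hat\kappa_2M_{ii}\hat\epsilon_i)}{S_3}.$$

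Let $\hat\alpha_k$ be the moments that correspond formally to the cumulants $0,\hat\kappa_2,\hat\kappa_3,\ldots$. Enumerate the finitely supported laws $H$ with rational atoms and weights. The estimator $\hat G_n$ is the first of them that minimizes, to within $1/n$,

$$r_n(H)=\sum_{k\ge1}2^{-k}\min\Big\{1,\Big|\int x^k\,dH(x)-\hat\alpha_k\Big|\Big\}.$$

We use three classes of centered laws.

- $\mathcal D$ consists of the laws that have all moments and are determined by them.
- $\mathcal E$ consists of the laws with a bounded density and $Ee^{c|\epsilon_1|}<\infty$ for some $c>0$.
- $\mathcal E(L)$ consists of the laws with density at most $L$ and $Ee^{|\epsilon_1|}\le2$.

Then $\mathcal E(L)\subset\mathcal E\subset\mathcal D$. Let $d$ be the Lévy distance. An estimator $\tilde G_n$ is *consistent on* a class $\mathcal G$ if

$$\sup_{\mu\in V_n}P_{\mu,G}\{d(\tilde G_n,G)>\eta\}\to0\qquad\text{for all }G\in\mathcal G,\ \eta>0.$$

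For continuous $G$, one may equivalently replace $d$ by $\sup_x|\tilde G_n(x)-G(x)|$. The designs are *nested* if the first $n$ coordinates of every vector in $V_{n+1}$ form a vector in $V_n$.

Section 3 states the results and Section 4 proves them. Limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants that may vary, and $L_0$ is an absolute constant fixed in Section 4.

## 3. Main results

In this section, $\mathcal G$ is any class with $\mathcal E\subset\mathcal G\subset\mathcal D$.

**Theorem 3.1.** *Let $(V_n)$ be any sequence of subspaces.*

(1) *A consistent estimator on $\mathcal G$ exists if and only if*

$$\sum_{i,j=1}^nM_{ij}^k\to\infty\qquad\text{for every integer }k\ge2. \tag{3.4}$$

*In that case $\hat G_n$ is consistent on $\mathcal D$. If the designs are also nested, there is an estimator that converges to $G$ almost surely for every $G\in\mathcal D$.*

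(2) *A consistent estimator on the symmetric members of $\mathcal G$ exists if and only if $\sum_iM_{ii}^k\to\infty$ for every $k\ge1$.*

**Theorem 3.2.** *Let $k\ge2$. The following bounds hold for all $n$ and $V_n$.*

(1) *If $E\epsilon_1^{2k}\le B$ and $\eta>0$, then, for a constant $C=C(k,B,\eta)$,*

$$P\{S_k^{1/2}|\hat\kappa_k-\kappa_k|>C\}\le\eta.$$

(2) *There is $c_k>0$ such that every estimator $\tilde\kappa$ satisfies*

$$\sup_{\mu\in V_n,\ G\in\mathcal E(L_0)}P_{\mu,G}\{|\tilde\kappa-\kappa_k|\ge c_k\min(1,S_k^{-1/2})\}\ge1/4.$$

**Theorem 3.3.** *Let $1\le p_n<n$.*

(1) *A consistent estimator on $\mathcal G$ exists for every sequence $(V_n)$ with $\dim V_n=p_n$ if and only if $n-2p_n\to\infty$.*

(2) *Let $m(x)=x^\top\beta$, and let $X_1,\ldots,X_n$ be i.i.d. in $\mathbb R^{p_n}$ and independent of the errors. Their law is arbitrary and may depend on $n$. If*

$$\log(n-p_n)/\log n\to1, \tag{3.5}$$

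*then $\hat G_n$ is consistent on $\mathcal D$. If (3.5) fails and the $X_i$ are standard normal, no estimator is consistent on $\mathcal E$. Here consistency is uniform in $\beta$.*

(3) *Let $0<\gamma<1$. Let $\mathcal H$ be a class of centered laws with finite variance that contains all symmetric laws with a bounded density and $E\exp(|\epsilon_1|^\gamma)<\infty$. A consistent estimator on $\mathcal H$ exists for every sequence $(V_n)$ with $\dim V_n=p_n$ if and only if $p_n/n\to0$.*

**Theorem 3.4.** *Let $0<\delta<1/2$ and $L\ge L_0$. There are $c,C,N_0>0$ such that, whenever $p\ge\delta n$ and $N=n-2p\ge N_0$,*

$$\frac{c}{\log\log N}\le\sup_{\dim V_n=p}\ \inf_{\tilde G}\ \sup_{\mu\in V_n,\ G\in\mathcal E(L)}E_{\mu,G}\sup_x|\tilde G(x)-G(x)|\le\frac{C}{\log\log N}. \tag{3.6}$$

*Remark* 3.1. In a one-way layout, a group of size $j$ contributes $j^{1-k}\{(j-1)^k+(-1)^k(j-1)\}$ to $S_k$. So (3.4) says that the number of observations in groups of size at least three tends to infinity.

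No odd $k$ can be omitted from (3.4). Split the observations into triples, and let $V_n^\perp$ be spanned by the vector $(1,1,-2^{1/k})$ in each triple. Then $S_k=0$, while every other $S_j$, $j\ge2$, has order $n$.

*Remark* 3.2. Parts (1) and (3) of Theorem 3.3 show that (3.4) is not sufficient for slightly heavier tails. We do not obtain a design-by-design criterion for such errors, nor for small classes such as bounded errors. The rate (3.6) concerns the worst design, and particular designs can allow faster rates.

## 4. Proof of main results

Tensors carry the Euclidean inner product and norm. Let $e_i$ be the coordinate vectors, and set

$$u_i=Me_i,\qquad D_k=\sum_ie_i^{\otimes k},\qquad T_k=M^{\otimes k}D_k=\sum_iu_i^{\otimes k}.$$

Since $\langle u_i,u_j\rangle=M_{ij}$, we have $S_k=\|T_k\|^2\le n$ and $s_{ik}=\langle T_k,u_i^{\otimes k}\rangle$. We write $R_G$ for the law of $M\epsilon$, and TV for total variation distance.

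*Proof of Theorem 3.1.* The proof rests on three estimates.

For the first, let $K\ge2$ and $E\epsilon_1^{2K}<\infty$, and read power series modulo $z^{K+1}$. Define $\Psi$ and the Appell polynomials $A_\nu$ (see [3]) by

$$\Psi(z)=\sum_{j=2}^K\kappa_j\frac{z^j}{j!},\qquad e^{zx-\Psi(z)}=\sum_\nu A_\nu(x)z^\nu.$$

Then $EA_\nu(\epsilon_1)=0$ for $1\le\nu\le K$. Take $v\ge1$ with $EA_\nu(\epsilon_1)^2\le v^\nu$ for these $\nu$. We claim that, for $\Lambda\ge1$,

$$P\big\{S_k^{1/2}|\hat\kappa_k-\kappa_k|\le k!\,(2^K\Lambda)^{k-1}\text{ for }2\le k\le K\big\}\ge1-\frac{2(2Kv)^K}{\Lambda^2}. \tag{4.7}$$

Second, for each $k\ge2$ there are $a_k>0$ and laws $G_{k,a}\in\mathcal E$, $0\le a\le a_k$, which do not depend on the design, such that

$$\kappa_k(G_{k,a})=\kappa_k(G_{k,0})+a,\qquad \mathrm{TV}(R_{G_{k,a}},R_{G_{k,0}})\le aS_k^{1/2}. \tag{4.8}$$

Their densities are at most $6e^{-|y|}$, and they are symmetric when $k$ is even.

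Third, every test $\chi(Y)\in[0,1]$ satisfies

$$\sup_\mu E_{\mu,G}\,\chi+\sup_\mu E_{\mu,G'}(1-\chi)\ge1-\mathrm{TV}(R_G,R_{G'}). \tag{4.9}$$

We begin with (4.7). For $l\in\{1,\ldots,n\}^j$, let $\nu_i$ be the number of occurrences of $i$ in $l$. Define random tensors by $W_0=1$ and

$$W_j(l)=\frac1{j!}\prod_i\nu_i!\,A_{\nu_i}(\epsilon_i).$$

Multiplication of the generating series gives, for $t\in\mathbb R^n$,

$$\exp\Big\{z\langle t,\epsilon\rangle-\sum_i\Psi(zt_i)\Big\}=\sum_j\langle W_j,t^{\otimes j}\rangle z^j. \tag{4.10}$$

We have $EW_j(l)^2\le v^j$. The variables $W_j(l)$ and $W_j(l')$ are orthogonal unless $l$ and $l'$ have the same set of entries, and at most $j^j$ tuples share a given set. Hence every nonrandom tensor $B$ satisfies

$$E\langle B,W_j\rangle^2\le(jv)^j\|B\|^2. \tag{4.11}$$

Put $y_j=S_j^{1/2}(\kappa_j-\hat\kappa_j)/j!$ and $U_j=T_j/\|T_j\|$, with $U_j=0$ if $T_j=0$. By (4.10) with $t=u_i$, the $i$th term of (2.3) equals

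$$\Big(\sum_{j\ge0}\langle W_j,u_i^{\otimes j}\rangle z^j\Big)\exp\Big\{\sum_{j\ge2}y_j\langle U_j,u_i^{\otimes j}\rangle z^j\Big\}.$$

If $S_k=0$, then $y_k=0$. Otherwise, take the coefficient of $z^k$, sum over $i$, and divide by $\|T_k\|$. This yields

$$0=\sum\frac{y_{j_1}\cdots y_{j_s}}{s!}\,\xi_{j_0,\ldots,j_s},\qquad \xi_{j_0,\ldots,j_s}=\langle U_k,W_{j_0}\otimes U_{j_1}\otimes\cdots\otimes U_{j_s}\rangle. \tag{4.12}$$

The sum is over $s\ge0$, $j_0\ge0$ and $j_1,\ldots,j_s\ge2$ with $j_0+\cdots+j_s=k$. It has at most $2^k$ terms.

By the Cauchy–Schwarz inequality, each $\xi$ has the form $\langle B,W_{j_0}\rangle$ with $B$ nonrandom and $\|B\|\le1$. By (4.11) and Chebyshev's inequality, all the $\xi$ with $k\le K$ are bounded by $\Lambda$, with at least the probability stated in (4.7).

The term of (4.12) with $s=1$ and $j_0=0$ is $y_k$. In every other term, $\sum_{a=1}^s(j_a-1)\le k-2$. On the above event, induction on $k$ therefore gives

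$$|y_k|\le2^k\Lambda(2^K\Lambda)^{k-2}\le(2^K\Lambda)^{k-1}.$$

This proves (4.7).

Next we prove (4.8), by changing one cumulant and keeping all the others fixed. That such a change is possible goes back to Gol'dberg [9]; we give a direct construction. For an entire function $F$, put

$$\|F\|_*=\sup_{|\operatorname{Im}t|\le2}(1+|t|^2)|F(t)|.$$

Consider

$$F_a(t)=\exp\{-t^2/2-b(\cosh(t/2)-1)+a(\mathrm it)^k/k!\}.$$

In the strip, $\operatorname{Re}\cosh(t/2)\ge\cos(1)\cosh(\operatorname{Re}t/2)$. We can thus fix $b>0$ with $\|F_0-e^{-t^2/2}\|_*\le1/8$. Since the hyperbolic cosine dominates every polynomial, we can then choose $a_k>0$ with $\|F_a-e^{-t^2/2}\|_*\le1/4$ for $0\le a\le a_k$.

Let $\varphi$ be the standard normal density and $Z$ a variable with this density. The inverse Fourier transform of $F_a$ is $\varphi+w$ with $w$ real. Moving the line of integration to $\operatorname{Im}t=\pm2$ gives $|w(y)|\le e^{-2|y|}/8$, so that $\int|w(x)|e^{|x|}dx\le1/4$.

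The Laplace density $f(y)=e^{-|y|}/2$ satisfies $e^{-|x|}\le f(y-x)/f(y)\le e^{|x|}$. Therefore

$$0<(Ee^{-|Z|}-\tfrac14)f\le(\varphi+w)*f\le(Ee^{|Z|}+\tfrac14)f\le4f.$$

It follows that $F_a(t)/(1+t^2)$ is the characteristic function of a density $g_a$ with $0<g_a(y)\le2e^{-|y|}$. Let $G_{k,a}$ have density $g_a*\varphi$. This density is at most $6e^{-|y|}$. The claims on the mean, the cumulant and symmetry can be read from the characteristic function.

Let $\varphi_M$ be the standard normal density on $V_n^\perp$, and let $\sigma_a$ be the residual law for errors with density $g_a$. Then $R_{G_{k,a}}$ has density $\sigma_a*\varphi_M$. At $t\in V_n^\perp$, its characteristic function is that of $R_{G_{k,0}}$ multiplied by

$$\exp\Big\{\frac{a\,\mathrm i^k}{k!}\sum_j\langle u_j,t\rangle^k\Big\}.$$

Let $H_k$ be the monic Hermite polynomial for the weight $\varphi$. On $V_n^\perp$ define

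$$h(x)=\frac{\varphi_M(x)}{k!}\sum_{j:\,u_j\ne0}\|u_j\|^kH_k\Big(\frac{\langle u_j,x\rangle}{\|u_j\|}\Big).$$

The Fourier transform of $h$ is $(\mathrm i^k/k!)\sum_j\langle u_j,t\rangle^ke^{-\|t\|^2/2}$. Comparing Fourier transforms, we get

$$\sigma_a*\varphi_M-\sigma_0*\varphi_M=\int_0^a\sigma_s*h\,ds.$$

For jointly standard normal $Z,Z'$ with correlation $r$, one has $EH_k(Z)H_k(Z')=k!\,r^k$. Hence

$$\|h\|_1^2\le\int h^2/\varphi_M=S_k/k!.$$

Each $\sigma_s$ is a probability measure, so (4.8) follows.

For (4.9), take the prior $\mu=\tau\zeta$, where $\zeta$ is a nondegenerate Gaussian vector in $V_n$, independent of $\epsilon$. Observing $Y$ is equivalent to observing $(M\epsilon,(I-M)\epsilon+\tau\zeta)$. Condition on $\epsilon$ and apply dominated convergence. The total variation distance between this pair and $(M\epsilon,\tau\zeta)$ then tends to zero as $\tau\to\infty$. This gives (4.9).

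We can now prove part (1). Suppose that (3.4) holds and $G\in\mathcal D$. By (4.7), each $\hat\kappa_k$ converges to $\kappa_k$ in probability, and so $r_n(G)\to0$ in probability. Any finite list of moments of $G$ can be approximated by those of the enumerated laws. Hence $r_n(\hat G_n)\le r_n(G)+1/n$, and every moment of $\hat G_n$ converges in probability to that of $G$. The method of moments, applied along subsequences, gives $d(\hat G_n,G)\to0$ in probability. The convergence is uniform in $\mu$, because $\hat G_n$ depends only on $M\epsilon$.

For nested designs, choose $n_1<n_2<\cdots$ with $S_{n_j,k}\ge2^j$ for $2\le k\le j$. For $n_j\le n<n_{j+1}$, use the estimator $\hat G_{n_j}$ computed from the first $n_j$ observations. By (4.7) with $\Lambda=j$ and the Borel–Cantelli lemma, all cumulant estimators converge almost surely along $(n_j)$. Hence so does $\hat G_{n_j}$.

Conversely, suppose that some $S_{n,k}$ is bounded along a subsequence. Fix $a>0$ so small that the distance in (4.8) is at most $1/2$ along it. A consistent estimator would give tests between the distinct laws $G_{k,0}$ and $G_{k,a}$ with both maximal error probabilities tending to zero. This contradicts (4.9).

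For part (2), the identity $\sum_jM_{ij}^2=M_{ii}$ gives

$$\sum_iM_{ii}^{2k}\le S_{2k}\le\sum_iM_{ii}^k. \tag{4.13}$$

So the stated condition is equivalent to (3.4) restricted to even orders. For sufficiency, compute all the $\hat\kappa_k$ as before, and replace those of odd order by zero when forming $\hat\alpha_k$. Those of even order are consistent by (4.7). Necessity follows as above, since $G_{k,a}$ is symmetric for even $k$. □

*Proof of Theorem 3.2.* Part (1) is (4.7) with $K=k$, since $v$ can be bounded in terms of $k$ and $B$.

There is an absolute constant $s_0>0$ such that $Ee^{s_0|\epsilon_1|}\le2$ whenever the density of $\epsilon_1$ is at most $6e^{-|y|}$. Put $L_0=6/s_0$. After multiplication of the errors by $s_0$, all the $G_{k,a}$ lie in $\mathcal E(L_0)$. Part (2) now follows from (4.8) and (4.9) with $a=\min(a_k,S_k^{-1/2}/2)$. □

*Proof of Theorem 3.3.* (1) We have $\sum_{j\ne i}M_{ij}^2=M_{ii}(1-M_{ii})\le1/4$. Together with the convexity of $x^k$ on $[0,1]$, this gives

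$$s_{ik}\ge M_{ii}^k-2^{-k}\ge k2^{-k}(2M_{ii}-1).$$

Summing over $i$, we obtain

$$S_k\ge k2^{-k}(n-2p),\qquad k\ge2. \tag{4.14}$$

For the converse, form $\min(p,n-p)$ pairs of observations, and give each pair its own unknown mean. If $p\le n/2$, give the remaining observations mean zero. If $p>n/2$, give each of them its own unknown mean. This design has dimension $p$ and $S_3=\max(n-2p,0)$. Theorem 3.1 now gives both directions.

(2) Here $V_n^\perp=\{t:\sum_it_iX_i=0\}$. Assume (3.5), that is, $\rho:=(n-p)/n=n^{-o(1)}$. Since (4.7) holds conditionally on the design, it suffices to prove $S_k\to\infty$ in probability. For even $k$, we have $S_k\ge\sum_iM_{ii}^k\ge n\rho^k$. For odd $k\ge3$, it suffices to show that

$$\operatorname{Var}S_k\le k^2n \tag{4.15}$$

and

$$ES_k\ge n^{1-o(1)}. \tag{4.16}$$

To prove (4.15), let $M'$ be the projection onto $\{t\in V_n^\perp:t_i=0\}$. It does not depend on $X_i$, and $M=M'+uu^\top$ with $\|u\|\le1$. The operator $M^{\otimes k}-M'^{\otimes k}$ is nonnegative. It is dominated by the sum of the $k$ operators that act as $uu^\top$ on one factor and as the identity on the others. Each of these has quadratic form $\|u\|^2$ at $D_k$. Thus

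$$0\le S_k-\langle D_k,M'^{\otimes k}D_k\rangle\le k,$$

and the Efron–Stein inequality gives (4.15).

To prove (4.16), we construct many short vectors in $V_n^\perp$. Split the indices into $I_1,I_2,I_3$, with $|I_2|=|I_3|=\ell=\lfloor(n-p)/4\rfloor$. For $a\in I_2\cup I_3$, consider the equation $X_a=\sum_{i\in I_1}c(i)X_i$. If it has a solution with $\|c\|^2\le4/\rho$, put $\chi_a=1$ and let $c_a$ be the shortest solution. Otherwise put $\chi_a=0$ and $c_a=0$. Let $\theta=P(\chi_a=1\mid X_i,\ i\in I_1)$.

In the design indexed by $I_1\cup\{a\}$, the $a$th diagonal entry of the residual projection is $(1+\|c\|^2)^{-1}$ for the shortest solution $c$, and is zero if there is no solution. By exchangeability its mean is at least $(|I_1|+1-p)/n\ge\rho/2$. It is at most $\rho/4$ when $\chi_a=0$. Hence

$$E\theta\ge\rho/4. \tag{4.17}$$

For $j=2,3$, let $C_j=\sum_{a\in I_j}c_ac_a^\top$. Let $\bar C$ be their common conditional mean given $(X_i)_{i\in I_1}$, and put $\lambda=4\rho^{-1}\log^2n$.

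We use the matrix Bernstein inequality [19]. If $Z_a$ are independent centered symmetric matrices of order at most $n$, with $\|Z_a\|_{\rm op}\le r$ and $\|\sum_aEZ_a^2\|_{\rm op}\le r$, it gives

$$P\Big\{\Big\|\sum_aZ_a\Big\|_{\rm op}\ge\tfrac12\Big\}\le2ne^{-1/(10r)}.$$

Apply it conditionally, with $r=\log^{-2}n$, to the centered versions of $(\bar C+\lambda I)^{-1/2}c_ac_a^\top(\bar C+\lambda I)^{-1/2}$. Outside an event of probability $4ne^{-(\log^2n)/10}$, both matrices $C_j+\lambda I$ lie between $\frac12(\bar C+\lambda I)$ and $\frac32(\bar C+\lambda I)$. Then

$$C_3\preceq3\lambda(I+C_2). \tag{4.18}$$

Let $\Xi=[\,I,\ (c_b)_{b\in I_2}\,]$, with columns indexed by $I_1\cup I_2$. Thus $\Xi\Xi^\top=I+C_2$. For $a\in I_3$, define

$$w_a=\Xi^\top(I+C_2)^{-1}c_a,\qquad t_a=\chi_ae_a-w_a,$$

where $w_a$ is extended by zero to $I_3$. We have $\Xi w_a=c_a$, and $w_a$ vanishes at those $b\in I_2$ with $\chi_b=0$. Therefore $\sum_iw_a(i)X_i=\chi_aX_a$, that is, $t_a\in V_n^\perp$.

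Let $J$ be the matrix with columns $t_a$. Since $\langle w_a,w_b\rangle=c_a^\top(I+C_2)^{-1}c_b$, we have $\|J\|_{\rm op}^2\le1+3\lambda$ under (4.18), and $\|J\|_{\rm op}^2\le1+n$ always. As $J^\top=J^\top M$,

$$Q:=\sum_{a_1,\ldots,a_k\in I_3}\langle D_k,t_{a_1}\otimes\cdots\otimes t_{a_k}\rangle^2=\|(J^\top)^{\otimes k}T_k\|^2\le\|J\|_{\rm op}^{2k}S_k.$$

Consequently,

$$EQ\le(4\lambda)^kES_k+o(1). \tag{4.19}$$

Write $E'$ for expectation given $(X_i)_{i\in I_1\cup I_2}$. Under $E'$, the pairs $(\chi_a,w_a)$, $a\in I_3$, are i.i.d. copies of a pair $(\chi,w)$. Put

$$\Gamma=E'ww^\top,\qquad q_1^2=E'(\chi-\langle D_k,w^{\otimes k}\rangle)^2,\qquad q_2^2=\langle D_k,\Gamma^{\otimes k}D_k\rangle.$$

Keep only the terms of $Q$ whose indices are all equal or all distinct. Since $k$ is odd,

$$E'Q\ge\ell q_1^2+\ell(\ell-1)\cdots(\ell-k+1)q_2^2. \tag{4.20}$$

We show that $q_1$ and $q_2$ cannot both be small. Suppose $\theta>0$, and put $\zeta=\Gamma^{-1/2}w$, with the inverse taken on the range of $\Gamma$. If $\zeta'$ is a conditionally independent copy, then

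$$E'\|\zeta\|^2=E'\langle\zeta,\zeta'\rangle^2=\operatorname{rank}\Gamma\le n.$$

The event $\Omega=\{\chi=1,\ \|\zeta\|^2\le2n/\theta\}$ thus has conditional probability at least $\theta/2$. With $\Omega'$ the corresponding event for the copy,

$$\|E'1_\Omega\zeta^{\otimes k}\|^2=E'1_\Omega1_{\Omega'}\langle\zeta,\zeta'\rangle^k\le(2n/\theta)^{k-2}n.$$

It follows that

$$\begin{aligned}\theta/2&\le E'1_\Omega(\chi-\langle D_k,w^{\otimes k}\rangle)+\langle(\Gamma^{1/2})^{\otimes k}D_k,E'1_\Omega\zeta^{\otimes k}\rangle\\&\le q_1+q_2\{(2n/\theta)^{k-2}n\}^{1/2}.\end{aligned}$$

So either $q_1\ge\theta/4$ or $q_2^2\ge c\theta^kn^{1-k}$. In both cases (4.20) gives $E'Q\ge cn\rho^k\theta^k$ for large $n$. By (4.17) and Jensen's inequality, $EQ\ge cn\rho^{2k}$. Then (4.19) gives $ES_k\ge cn\rho^{3k}(\log n)^{-2k}$, which proves (4.16).

Now let the $X_i$ be standard normal, and suppose that $n-p\le n^{1-c}$ along a subsequence. Each $M_{ii}$ has the beta law with parameters $(n-p)/2$ and $p/2$. By (4.13),

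$$ES_{2j}\le n\Big(\frac{n-p+2j}{n}\Big)^j.$$

For a large fixed $j$, this tends to zero along the subsequence. The proof of (4.9), with the prior $\beta\sim N(0,\tau^2I)$, applies to random designs when TV is replaced by its expectation over the design. Hence (4.8) rules out consistency.

(3) We have $En^{-1}\|\hat\epsilon-\epsilon\|^2=\kappa_2p/n$. So the residual empirical d.f. is consistent if $p/n\to0$, as in [4].

Otherwise $p\ge n/q$ along a subsequence, for some integer $q$. Take a one-way layout with $p$ groups of size at most $q$. We use gaps in the Fourier transform, a device familiar from the theory of higher order autocorrelations (cf. [5]).

Choose $\gamma'\in(\gamma,1)$, and numbers $b_j$ proportional to $j^{-1/\gamma'}$ with $\sum_jb_j=1/2$. Let $f$ be the density proportional to $\prod_j\{\sin(b_jy)/(b_jy)\}^2$. Counting the factors with $b_j|y|\ge2$ gives $f(y)\le C\exp(-c|y|^{\gamma'})$. The characteristic function $\psi$ of $f$ vanishes outside $(-1,1)$.

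With $\omega=q+2$, the densities $f(y)(1\pm\cos\omega y)$ define distinct laws in $\mathcal H$. Their characteristic functions are

$$\phi_\pm(t)=\psi(t)\pm\tfrac12\{\psi(t-\omega)+\psi(t+\omega)\}.$$

Suppose that $\sum t_i=0$ over a group, and that one of the products $\prod\phi_\pm(t_i)$ over this group is nonzero. Then $|t_i-\omega z_i|<1$ for some $z_i\in\{-1,0,1\}$, and $|\sum z_i|\le q/\omega<1$. The number of nonzero $z_i$ is therefore even, and the two products agree. So the two residual laws coincide, and (4.9) rules out consistency. □

*Proof of Theorem 3.4.* For the upper bound we use analytic continuation of the characteristic function, as is done for deconvolution in [8].

Let $G\in\mathcal E(L)$. For complex $|z|\le1/2$, we have $|Ee^{z\epsilon_1}-1|\le\sqrt2-1<1/2$. Cauchy's estimates give

$$|\kappa_k|\le2^kk!,\qquad |A_\nu(x)|\le2^{\nu+1}e^{|x|/2}.$$

Thus (4.7) holds with $v=32$. Take $K=\lfloor(\log N)^{1/4}\rfloor$ and $\Lambda=e^{K^2}$. By (4.7) and (4.14), for large $N$ and with probability at least $1-1/K$,

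$$\max_{2\le k\le K}|\hat\kappa_k-\kappa_k|\le e^{CK^3}N^{-1/2}<N^{-1/3}. \tag{4.21}$$

Fix a sequence in $\mathcal E(L)$ whose vectors $(\kappa_2,\ldots,\kappa_K)$ are dense among those of the class. Let $\tilde G$ be its first member whose cumulants of orders $2,\ldots,K$ differ from the $\hat\kappa_k$ by less than $N^{-1/3}$. Such a member exists under (4.21). If there is none, take the first member of the sequence.

Work on the event (4.21), and let $\Delta$ be the difference of the characteristic functions of $\tilde G$ and $G$. Comparison of the two cumulant series gives

$$|\Delta(t)|\le C(N^{-1/3}+2^{-K})\le C2^{-K}\qquad\text{for complex }|t|\le1/4.$$

Moreover, $\Delta$ is holomorphic and bounded by $4$ in the strip $|\operatorname{Im}t|<1$. The map $\zeta=\tanh(\pi t/4)$ takes this strip onto the unit disc, and $\log(1/|\zeta|)\ge e^{-\pi|t|/2}$ for real $t$. By Hadamard's three circles theorem,

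$$|\Delta(t)|\le C\exp(-cKe^{-\pi|t|/2})\le Ce^{-c\sqrt K}\qquad\text{for real }|t|\le T:=\pi^{-1}\log K.$$

Both laws are centered, so $|\Delta(t)|\le Ct^2$, and hence $|\Delta(t)/t|\le C|\Delta(t)|^{1/2}$. Esseen's smoothing inequality yields

$$\sup_x|\tilde G(x)-G(x)|\le\frac1\pi\int_{-T}^T\Big|\frac{\Delta(t)}t\Big|\,dt+\frac{24L}{\pi T}\le\frac C{\log K}.$$

The complementary event adds at most $1/K$ to the risk. This proves the upper bound in (3.6).

For the lower bound, take a one-way layout with $p$ groups whose sizes differ by at most one. The sizes lie between $2$ and $q=\lceil1/\delta\rceil$. At most $N$ groups have size greater than two.

Let $g_0$ be the even positive density constructed in the proof of (4.8). Its characteristic function, evaluated at $t\pm\mathrm i/2$ with $t$ real, is bounded by $C\exp(-t^2/2-ce^{|t|/2})$. Shifting the inversion integral gives

$$|g_0^{(\nu)}(y)|\le Ce^{-|y|/2}\sup_t\,(1+|t|)^\nu\exp(-ce^{|t|/2}).$$

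Let $r=\lceil2\log N\rceil$ and $\nu\le r$. The expression under the supremum is at most one when $1+|t|\ge C\log r$. Hence, for an absolute constant $C_0$,

$$\|g_0^{(\nu)}\|_1\le(C_0\log r)^\nu,\qquad0\le\nu\le r. \tag{4.22}$$

Put $\omega=eqC_0\log r$, and consider the densities

$$g_\pm(y)=g_0(y)(1\pm\sin\omega y).$$

The residuals in a group of size $j$ are equivalent to the differences $(\epsilon_i-\epsilon_j)_{i<j}$. These have density

$$f_\pm(x)=\int\prod_{i=1}^jg_\pm(x_i+u)\,du,\qquad x_j=0.$$

For $j=2$ we have $f_+=f_-$, because $g_-(y)=g_+(-y)$.

For $j\ge3$, only products of an odd number of sines contribute to $f_+-f_-$. As a function of $u$, their sum is a combination of the exponentials $e^{\mathrm il\omega u}$ with $l$ odd, and the coefficients have total modulus at most $2^q$. Integrating by parts $r$ times and using (4.22), we obtain

$$\begin{aligned}\|f_+-f_-\|_1&\le2^q\omega^{-r}\iint\Big|\partial_u^r\prod_{i=1}^jg_0(x_i+u)\Big|\,du\,dx\\&\le2^q\Big(\frac{qC_0\log r}{\omega}\Big)^r\le\frac{2^q}{N^2}.\end{aligned}$$

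The groups are independent. So the two residual laws are at total variation distance at most $2^q/N\le1/2$ for large $N$.

On the other hand, integration by parts shows that the corresponding d.f.'s satisfy

$$G_+(0)-G_-(0)=-2g_0(0)/\omega+O(\omega^{-2}),$$

and that their means are $O(\omega^{-2})$. Centering leaves the residual laws unchanged and alters the d.f.'s by $O(\omega^{-2})$. For large $N$, the centered densities are at most $6e^{-|y|}$.

After multiplication of the errors by $s_0$, we therefore have two laws in $\mathcal E(L_0)$ at uniform distance at least $c/\omega$, whose residual laws are within $1/2$ in total variation. By (4.9), every estimator has maximal risk at least $c/\omega$. Since $\omega\le C\log\log N$, the lower bound in (3.6) follows. □
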